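# Constant Aggregation Weights for Distributed Dual Coordinate Ascent in Tree Networks: Up to a Factor of Two per Layer, and No More

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the distributed dual coordinate ascent of Cho, Lai and Xu, a tree node with $K$ children combines their updates with weight $1/K$. We determine how much can be gained from other weights that are constant in time and independent of the data. We first prove a lower bound. On ill-conditioned ridge regression with worst-case labels, averaging gives no speedup over a single machine. On a tree of depth $p$, no weights that keep every round an ascent step in expectation give a speedup above $2^p$. We then show that $2^p$ is the exact supremum, approached when the ill-conditioning lies inside the workers. On a binary tree, this is the number of workers. Our construction uses geometric numbers of inner rounds with mean $T\ge K^2$, shared within each layer. With enough local work, the weights $\omega/K$, $\omega\ge1$, give convergence in expectation at every depth and for all smooth convex losses if and only if
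$$\omega\le 1-T^{-1/2}+T^{-1}+(1-T^{-1/2})\sqrt{1+T^{-1}},$$
a threshold that tends to $2$. Finally, with exact local solvers, fixed even numbers of rounds allow $\omega=2$ for ridge regression. For general losses and depth at least two, large fixed numbers of rounds preserve ascent only if $\omega$ is below an absolute constant smaller than $2$.

## I. Introduction

Large training sets are often held by many devices that reach one another only through intermediate nodes. Stochastic dual coordinate ascent (SDCA) [2] suits this setting, because each device can update the dual variables of its own data. CoCoA [3] runs such updates in parallel on a star network and averages them. Cho, Lai and Xu [1] apply this construction recursively on a tree. Their algorithm, TreeDualMethod, needs no data-dependent step size and improves the dual objective in every round.

Averaging has a cost, however. Each layer divides the updates of its children by their number, so an update made at one of $N$ leaves reaches the root divided by $N$. We ask how much of this loss is necessary.

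Existing nested methods retain it. The weights in [6] adapt to imbalanced data but still sum to one, and Multilayer Lookahead [7] also takes convex combinations. CoCoA+ [4] and its hierarchical version [5] add the updates, but their data-independent choice multiplies the quadratic term of each subproblem by the number of children. For ridge regression with linearly independent data points, this coincides with averaging as the regularization vanishes.

Larger weights have been studied in two settings. For a single layer, the limit $2/K$ for block Jacobi iteration is classical, and outer learning rates above one are analyzed in [8], [9]. For linear systems, multigrid methods use recursive polynomial scaling [10] and over-correction [11]. We know of no earlier result that determines the admissible weights at arbitrary depth for non-quadratic losses. Momentum [12] is a different way to improve CoCoA and is outside the class considered here.

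We make three contributions. First, we prove a lower bound that holds for every data matrix and limits the gain from constant weights to a factor of two per layer (Theorem 1). Second, we find the exact depth-independent threshold for the weights when the numbers of rounds are geometric with mean at least $K^2$ (Theorem 2). It is the same for all smooth convex losses as for ridge regression, and it shows that the best possible speedup is $2^p$ (Corollary 1). Third, we show that large fixed numbers of rounds cannot approach this limit while preserving ascent for general losses (Theorem 3).

We borrow two tools. Geometric stopping is used to telescope an inner loop by Lei and Jordan [13], and random synchronization appears in [14]. The potential that combines function value and squared distance comes from [15], [16].

Sections II and III give the problem and review [1]. Section IV defines the reweighted algorithms, and Section V states the theorems. Section VI treats speedup and delays, and Section VII gives examples. The theorems are proved in the appendices.

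**Notations:** A node $Q$ is identified with the set of data indices in its subtree, and $H_Q$ is the corresponding principal submatrix of $H$. We write $\|v\|_R^2=v^\top Rv$, use $\oplus$ for block-diagonal sums and $\preceq$ for the semidefinite order, and pad partial vectors with zeros.

## II. Problem formulation

Let $x_1,\dots,x_m\in\mathbb R^d$ satisfy $\|x_j\|\le1$, and let $X$ have these columns. For $\lambda>0$ and convex $1/\gamma$-smooth losses $\ell_j$, we consider
$$\min_w\ \frac\lambda2\|w\|^2+\frac1m\sum_j\ell_j(w^\top x_j).$$
Its dual objective is $D(\alpha)=-\frac{1}{2\lambda m^2}\|X\alpha\|^2-\frac1m\sum_j\ell_j^*(-\alpha_j)$. Put $\mu=\lambda m\gamma$. Maximizing $D$ is the same as minimizing
$$F(\alpha)=-\lambda m^2D(\alpha)=\tfrac12\|\alpha\|_H^2+\sum_jg_j(\alpha_j),\qquad H=X^\top X+\mu I,\tag{1}$$
where $g_j(a)=\lambda m\,\ell_j^*(-a)-\mu a^2/2$ is closed, proper and convex. For ridge regression, $\ell_j(u)=(u-y_j)^2/(2\gamma)$ and $g_j(a)=-\lambda my_ja$.

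Conversely, every function (1) with $H\succ0$ arises in this way, up to a positive factor. To see this, rescale so that $H_{jj}\le1$, choose $\mu\le\lambda_{\min}(H)$, and factor $H-\mu I$. Rescaling does not affect the algorithms below.

The root of the network is on layer $0$ and the leaves are on layer $p\ge1$. A node on layer $i<p$ has $K_i\ge2$ children, and each leaf holds $K_p$ data points. We regard the individual points as layer $p+1$. Layer $i$ then has $N_i=K_0\cdots K_{i-1}$ nodes, and $N_{p+1}=m$. Define
$$H_{[i]}=\bigoplus_{Q\text{ on layer }i}H_Q,\qquad\kappa_i=\lambda_{\max}(H^{-1}H_{[i]}).$$
The number $\kappa_i$ measures the overlap between the subtrees on layer $i$, and $\kappa_0=1$. If $Q$ is split into $K$ blocks $Q_k$, the Cauchy–Schwarz inequality gives
$$H_Q\preceq K\bigoplus_kH_{Q_k}.\tag{2}$$
For $K\ge2$ the inequality is strict, because $H\succ0$ and the blocks are disjoint.

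## III. Review of the distributed dual coordinate ascent in tree networks

In TreeDualMethod, a node $Q$ improves the coordinates in $Q$ while all others are frozen. A leaf takes $T_p$ SDCA steps, each of which minimizes $F$ over a uniformly random local coordinate. A node on layer $i<p$ runs $T_i$ rounds, each of which calls all children and averages their updates.

Suppose that each child multiplies its own expected suboptimality by at most $\Theta_{i+1}$. Theorem 2 of [1] shows that the parent multiplies its own by at most
$$\Theta_i=\Big(1-\frac{1-\Theta_{i+1}}{K_i}\cdot\frac{\mu}{\rho_i+\mu}\Big)^{T_i},\qquad\rho_i\ge\lambda_{\max}\Big(\bigoplus_kH_{Q_k}-H_Q\Big).$$
Our subject is the factor $1/K_i$. Our proofs do not use this recursion.

## IV. Reweighted distributed dual coordinate ascent in tree networks

A *method* consists of numbers $\omega_0,\dots,\omega_{p-1}>0$, a leaf solver, and a law for the iteration count $\tau_i\in\{1,2,\dots\}$ on each layer, with finite mean $T_i$. None of these depends on the data.

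> **Algorithm 1: a call to a node $Q$ on layer $i<p$, starting from $\alpha$**
>
> 1. Draw $\tau_i$.
> 2. Repeat the following *round* $\tau_i$ times. Call all children in parallel from the current $\alpha$, receive their updates $\Delta_1,\dots,\Delta_{K_i}$, and set $\alpha\leftarrow\alpha+\frac{\omega_i}{K_i}\sum_k\Delta_k$.
> 3. Return the total change of $\alpha_Q$.

An *SDCA leaf* takes $\tau_p$ SDCA steps. An *exact leaf* minimizes $F$ over its block. Simultaneous calls on one layer share their count, so the network stays synchronous. All other random choices are independent. As in [1], only vectors in $\mathbb R^d$ need to be transmitted.

A count is *fixed* if $\tau_i=T_i$. It is *geometric* if $\Pr(\tau_i=t)=q(1-q)^{t-1}$ with $q=1/T_i$. *Averaging* means that all $\omega_i=1$, so TreeDualMethod is averaging with fixed counts. Put
$$\Omega=\omega_0\cdots\omega_{p-1},\qquad n_i=T_0\cdots T_{i-1}.$$
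During one root call, a node on layer $i$ is called $n_i$ times in expectation, and an SDCA leaf takes $n_{p+1}$ steps in expectation.

All starting points satisfy $F<\infty$. Let $\varepsilon_t$ be the expectation of $F-\min F$ after $t$ root calls. A method is *convergent* on a problem if $\varepsilon_t\to0$ from every start. It is *safe* on a problem if no round, at any node and from any start, increases the expectation of $F$. Averaging is always safe, by Jensen's inequality.

## V. Convergence analysis over a tree network

Both our lower and upper bounds are expressed through
$$\Lambda_i(\omega)=\frac{N_i\,\kappa_i}{\omega^{\min\{i,p\}}\,n_i}.$$
The index runs over $0\le i\le p$ for exact leaves and over $0\le i\le p+1$ for SDCA leaves. Note that $\Lambda_0(\omega)=1$.

**Theorem 1.** *Suppose that a method is safe on all ridge problems, or that it has fixed counts and is convergent on all ridge problems. Then $\Omega\le2^p$. Moreover, for every $X$ and $\lambda$ there are labels such that ridge regression, started at $\alpha=0$, has $\varepsilon_0>0$ and*
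$$\varepsilon_t\ge\Big(1-\frac1{\max_i\Lambda_i(2)}\Big)^{2t}\varepsilon_0\qquad\text{for all }t\ge1.\tag{3}$$
*For a safe method, $2^p$ may be replaced by $\Omega$ in the terms with $i\ge p$. For averaging, every $\Lambda_i(2)$ may be replaced by $\Lambda_i(1)$.*

A single $\omega_i$ can exceed $2$ if the layer below uses small weights. Theorem 1 shows that such trades between layers cannot beat $2^p$. The proof is in Appendix A.

Attaining the bound is harder. A child that overshoots its block minimizer leaves less room for a large weight at its parent, and this effect can accumulate with depth. Our main result says exactly when it does. For $T\ge4$, set $s=T^{-1/2}$ and
$$\omega_\star(T)=1-s+s^2+(1-s)\sqrt{1+s^2}=2-\frac{2}{\sqrt T}+O\Big(\frac1T\Big).$$
This is the larger root of
$$(\omega-1)(\omega-s^2)=(1-s)^2\omega.\tag{4}$$
It lies in $(1,2)$, and the other root is below $1$.

**Theorem 2.** *Let $T\ge4$ and $\omega\ge1$. On every layer $i<p$, suppose that $K_i\le\sqrt T$, that $\omega_i=\omega$, and that the count is geometric with mean $T$. Let the leaves be exact, or SDCA leaves with a geometric count of mean $T_p\ge K_p\sqrt T$.*

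*(a) If $\omega\le\omega_\star(T)$, the method is safe and convergent for every depth, all data and all smooth convex losses. With $\Lambda=\sum_i\Lambda_i(\omega)$,*
$$\varepsilon_{t+1}\le\Big(1-\frac2{3\Lambda}\Big)\varepsilon_t,\qquad\varepsilon_t\le(1+\Lambda)\Big(1-\frac2{\Lambda+3}\Big)^t\varepsilon_0.\tag{5}$$

*(b) If $\omega>\omega_\star(T)$, then for every sufficiently large $p$ there is a ridge problem, with one data point per leaf, on which $\varepsilon_t\to\infty$.*

The proof is in Appendix B. When the $\Lambda_i$ are large, (3) limits the convergence exponent per root call to about $2/\max_i\Lambda_i(2)$, and (5) attains about $2/\sum_i\Lambda_i(\omega)$. If one layer dominates and $\omega$ is close to $2$, even the leading constants nearly agree.

The counts in [1] are fixed. In that case, quadratic and general losses behave differently.

**Theorem 3.** *Let the counts be fixed and the leaves exact.*

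*(a) If $T_0,\dots,T_{p-1}$ are even and all $\omega_i=\omega\in[1,2]$, the method is safe and convergent on all ridge problems. For $\omega<2$ it satisfies $\varepsilon_t\le(1-(2-\omega)/\Lambda)^{2t}\varepsilon_0$ on these problems, where $\Lambda=\sum_i\Lambda_i(\omega)$.*

*(b) There are absolute constants $\bar\omega<2$ and $\bar T$ with the following property. Suppose that $K_p\ge3$, and that $\omega_i\ge1$ and $T_i\ge\bar TK_i$ for all $i<p$. If the method is safe on all problems with smooth convex losses, then $\omega_i<\bar\omega$ for all $i\le p-2$, and $\Omega\le2\bar\omega^{\,p-1}$.*

Part (a) is a spectral argument in the spirit of [10], [11]. On a binary tree, it allows the nodes simply to add the updates of their children, with unchanged subproblems. Part (b) shows that, for a sufficiently large common mean $T$, geometric counts admit a safe $\Omega$ that is larger than for fixed counts by a factor exponential in $p$. The proof, in Appendix C, does not give numerical values for $\bar\omega$ and $\bar T$.

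## VI. Impacts on parallel speedup and on running time with communication delay

Fix a tree with SDCA leaves and $K_p\ge2$, and write $\kappa=\kappa_{p+1}$. For a given $H$, define the *exponent* of a method on ridge regression as
$$\inf_{\text{labels}}\ \liminf_{t\to\infty}\ \frac{-\log\varepsilon_t}{t\,n_{p+1}}.$$
It measures progress per coordinate step of one worker, with free communication. Define the exponent of SDCA on a single machine likewise, per step. The *speedup* of a method is the limit superior of the ratio of the two exponents, taken over all $H$ as $\kappa\to\infty$. It is thus the speedup on the most favorable ill-conditioned data.

**Corollary 1.** *Averaging has speedup at most $1$, for all counts. The supremum of the speedup over the methods that are safe on all problems with smooth convex losses is exactly $2^p$.*

*Proof.* On one machine, each step multiplies the mean error by $I-H_{[p+1]}^{-1}H/m$, which has the eigenvalue $1-1/(m\kappa)$. By Jensen's inequality the exponent is at most $-2\log(1-1/(m\kappa))$. By Lemmas 1 and 4 in Appendix B it is at least $2/(m\kappa+2m)$. It therefore equals $(2+o(1))/(m\kappa)$.

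The term $i=p+1$ in Theorem 1 now gives both upper bounds. For the converse, give each leaf $K_p$ copies of one unit vector, with orthogonal vectors at different leaves. Then $\kappa_0=\dots=\kappa_p=1$ and $\kappa=1+1/\mu$. As $\mu\to0$, the method of Theorem 2 has $\Lambda=m\kappa/(\omega^pn_{p+1})+O(1)$. By (5), its speedup is at least $\omega^p$. Take $\omega=\omega_\star(T)$ and let $T\to\infty$. ∎

Thus the best speedup is $2$ on a star, however many workers it has, and equals the number of workers on a binary tree.

To include delays, let $c_i$ be the time for one call to layer $i$, including its round trip and excluding the calls it makes. For SDCA leaves, let $c_{p+1}$ be the time for one step. A root call takes expected time $\sum_{i\ge1}c_in_i$. By (3) and Bernoulli's inequality, halving the gap requires at least $\max_i\Lambda_i(2)/4$ root calls. Every method covered by Theorem 1 therefore needs, for worst-case labels, expected time at least
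$$\frac14\sum_{i\ge1}\frac{c_iN_i\kappa_i}{2^{\min\{i,p\}}}.\tag{6}$$
For averaging, the powers of two are absent. No tuning of the counts to the delays can go below these bounds.

## VII. Numerical examples

The following values are computed from the formulas above.

### A. Size of the threshold

| Mean count $T$ | $4$ | $16$ | $100$ | $10^4$ |
|---|---|---|---|---|
| $\omega_\star(T)$ | 1.309 | 1.586 | 1.814 | 1.980 |
| $\omega_\star(T)^p$ on a binary tree with $N$ leaves | $N^{0.388}$ | $N^{0.665}$ | $N^{0.860}$ | $N^{0.986}$ |

### B. Overlap between neighboring workers

Let each leaf be exact and hold one unit vector. Siblings hold the same vector, and different sibling groups hold orthogonal vectors. Then $\kappa_i=1$ for $i<p$ and $\kappa_p=1+1/\mu$. Use the method of Theorem 2(a), and assume that $\kappa_p\ge(\omega T)^p/N_p$. Allow the delays to grow toward the root as fast as $c_i\le(T/2)^{p-i}c_p$.

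Here $\Lambda_i(\omega)\le2^{-i}$ for $i<p$ and $\Lambda_p(\omega)\ge1$, so $\Lambda\le3\Lambda_p(\omega)$. By (5), at most $5\Lambda_p(\omega)$ root calls halve the gap. Each takes expected time at most $2c_pT^p$, for a total of at most $10c_pN_p\kappa_p/\omega^p$. For worst-case labels, averaging needs at least $c_pN_p\kappa_p/4$, whatever its counts. The gain in time is at least $\omega^p/40$.

### C. Adding can fail for a non-quadratic loss

Take a binary tree with eight leaves, one point per leaf, fixed counts $T_i=2$, and $\omega_i=2$. Let
$$F(\alpha)=\tfrac12\Big(\sum_j\alpha_j\Big)^2+\tfrac\mu2\|\alpha\|^2-2\sum_j\alpha_j\qquad\text{subject to }\alpha_j\le1,$$
which comes from a one-sided Huber loss. As $\mu\to0$, a leaf that sees the other coordinates sum to $\sigma$ responds with $\min\{1,2-\sigma\}$. In the first root round from $\alpha=0$, each leaf sees $\sigma=0,1,3,1$ and responds with $1,1,-1,1$. The round ends at the all-ones vector and raises $F$ from $0$ to $16$. By continuity, the method is unsafe for small $\mu>0$.

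## VIII. Conclusion and discussion

For safe methods with constant, data-independent weights, the depth of the tree determines the best parallel speedup. It is $2^p$, compared with at most $1$ for averaging. Geometric counts approach this value while remaining safe for all smooth convex losses. The full gain is realized when the deepest layer dominates the conditioning. Several questions remain open.

- **Fixed counts:** What is the depth-independent threshold for general losses? Theorem 3(b) bounds it only from above, for large counts, and concerns safety rather than convergence.
- **Large degrees:** Does Theorem 2(a) remain true when $K_i>\sqrt T$?
- **Adaptive weights:** Theorem 1 does not cover line search, time-varying weights or momentum.

## Appendix A: Proof of Theorem 1

**Mean updates.** For ridge regression, a call to $Q$ has mean update $-B_Q\nabla_QF(\alpha)$, where $B_Q$ depends on the data only through $H_Q$. An exact leaf has $B_Q=H_Q^{-1}$. For a node on layer $i<p$, set
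$$Z_Q=H_Q^{1/2}\Big(\frac{\omega_i}{K_i}\bigoplus_kB_{Q_k}\Big)H_Q^{1/2},\qquad\phi_i(x)=1-\mathbb E(1-x)^{\tau_i}.$$
Let $e$ be the error relative to the block minimizer. A round multiplies the mean of $H_Q^{1/2}e$ by $I-Z_Q$. Since successive rounds are independent,
$$H_Q^{1/2}B_QH_Q^{1/2}=\phi_i(Z_Q).\tag{7}$$
The same holds for an SDCA leaf, with $Z_Q=H_Q^{1/2}\operatorname{diag}(H_Q)^{-1}H_Q^{1/2}/K_p$, whose spectrum lies in $(0,1]$. By induction, all $B_Q$ are symmetric. The expectations exist, because safety bounds the second moments and fixed counts give a finite probability space.

Let $\Sigma_i$ be the set of eigenvalues of $B_QH_Q$, for $Q$ on layer $i$ and all $H_Q\succ0$, and let $b_i=\sup\Sigma_i$. We have
$$\phi_i(x)\ge x\ \text{ on }[0,1],\qquad0\le\phi_i(x)\le T_ix\ \text{ on }[0,2].\tag{8}$$
The last bound follows from $\phi_i(x)=x\,\mathbb E\sum_{t<\tau_i}(1-x)^t$. For both leaf solvers, $\Sigma_p\subset(0,1]$ and $b_p=1$. For SDCA leaves, the supremum is approached as $H_Q$ tends to the all-ones matrix.

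**Copying a child.** Let $b\in\Sigma_{i+1}$ arise from the matrix $H'$, and let $0<u<1$. Let $C$ be the $K_i\times K_i$ matrix with unit diagonal and off-diagonal entries $(uK_i-1)/(K_i-1)$. It is positive definite and has the eigenvalue $uK_i$. With $H_Q=C\otimes H'$, we find that
$$u\,\omega_ib\ \text{ is an eigenvalue of }Z_Q.\tag{9}$$

**Using the hypothesis.** If the method is safe, Jensen's inequality shows that every $Z_Q$ has spectrum in $[0,2]$. Hence all $\Sigma_i\subset[0,2]$.

Suppose instead that the counts are fixed and the method is convergent. Jensen's inequality now confines the spectrum of $Z_Q$ to $(0,2)$ when $Q$ is the root. Since $\phi_i(x)<0$ for $x<0$, a negative element of any $\Sigma_i$ would propagate to the root by (7) and (9). So again all $\Sigma_i\subset[0,\infty)$.

Put $\xi_i=\omega_ib_{i+1}$. In both cases, (2) shows that the spectra of the $Z_Q$ on layer $i$ lie in $[0,\xi_i]$, and (9) shows that every point of $(0,\xi_i)$ occurs. By induction, each $b_i$ is positive and finite. We also have $\xi_0\le2$. The case $\xi_i>2$ can occur only under the second hypothesis, and only with $T_i$ odd.

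**One layer gains at most two.** We claim that
$$\xi_i\le2b_i,\qquad\phi_i(x)\le\frac{2T_ib_i}{\xi_i}\,x\ \text{ on }[0,\xi_i].\tag{10}$$
If $\xi_i\le2$, then $b_i\ge\min\{1,\xi_i\}\ge\xi_i/2$, and (10) follows from (8). If $\xi_i>2$, then $b_i\ge\phi_i(\xi_i)=1+(\xi_i-1)^{T_i}\ge\xi_i$. On $[0,2]$ we again use (8). On $[2,\xi_i]$, the ratio $\phi_i(x)/x=(1+(x-1)^{T_i})/x$ is nondecreasing, so it is at most $b_i/\xi_i$. This proves (10).

Multiplying $\omega_0b_1\le2$ and the inequalities $\omega_ib_{i+1}\le2b_i$ for $1\le i<p$ gives $\Omega\le2^p$.

**A slow direction.** By (7) and (10),
$$\frac{B_Q}{b_i}\preceq\frac{2T_i}{K_i}\bigoplus_k\frac{B_{Q_k}}{b_{i+1}}.$$
For the root matrix $B$, (8) and $\xi_0\le2$ give the same bound with $B$ itself on the left. Since $B_Q/b_i\preceq H_Q^{-1}$, iterating yields
$$B\preceq\frac{2^{\min\{i,p\}}n_i}{N_i}H_{[i]}^{-1}\qquad(i\ge1).\tag{11}$$
For $i=p+1$ we used $B_Q\preceq(T_p/K_p)\operatorname{diag}(H_Q)^{-1}$ at the leaves.

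The smallest eigenvalue $x$ of $BH$ therefore satisfies $0\le x\le1/\Lambda_i(2)$ for all $i\ge1$. Choose the labels so that the minimizer $\alpha^\star$ is a corresponding eigenvector. After $t$ root calls the mean error is $-(1-x)^t\alpha^\star$. Jensen's inequality gives $\varepsilon_t\ge(1-x)^{2t}\varepsilon_0$. This proves (3), which is trivial when $\max_i\Lambda_i(2)=1$.

For a safe method, (8) gives $B_Q\preceq(T_i\omega_i/K_i)\bigoplus_kB_{Q_k}$ on every layer $i<p$. So (11) holds with $\Omega$ in place of $2^p$ for $i\ge p$. For averaging, induction also gives $b_i\le1$ on every layer, so (11) holds without the powers of two. ∎

## Appendix B: Proof of Theorem 2

### An inequality that passes from children to parents

For a comparison point $z$ with $F(z)<\infty$, define
$$\Psi_{a,R}(\alpha)=a\big(F(\alpha)-F(z)\big)+\tfrac12\|\alpha-z\|_R^2.$$
Consider a random update $\alpha\mapsto\alpha+\Delta$ supported on $Q$, with finite second moment and finite gain $G=F(\alpha)-\mathbb EF(\alpha+\Delta)$. For $a\ge1$ and $R\succ0$, call it *$(a,R)$-regular* if
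$$\Psi_{1,H_Q}(\alpha)\le\Psi_{a,R}(\alpha)-\mathbb E\,\Psi_{a,R}(\alpha+\Delta)\tag{12}$$
for all $\alpha$ and $z$ in the domain of $F$ that agree outside $Q$. With $\zeta=z-\alpha$, this reads
$$L(\zeta)\le aG+\langle R\,\mathbb E\Delta,\zeta\rangle-\tfrac12\mathbb E\|\Delta\|_R^2,\tag{13}$$
where
$$L(\zeta)=F(\alpha)-F(\alpha+\zeta)+\tfrac12\|\zeta\|_H^2=-\langle H\alpha,\zeta\rangle+\sum_j\big[g_j(\alpha_j)-g_j(\alpha_j+\zeta_j)\big].$$
The function $L$ is concave, vanishes at $0$, and is additive over disjoint blocks. Taking $\zeta=0$ in (13) gives
$$\tfrac12\mathbb E\|\Delta\|_R^2\le aG.\tag{14}$$
So a regular update has $G\ge0$, and it remains regular if $a$ is increased.

**Lemma 1.** *Exact minimization over $Q$ is $(1,H_Q)$-regular. One SDCA step on a block $Q$ of size $n$ is $(n,\,n\operatorname{diag}H_Q)$-regular.*

*Proof.* The block minimizer $\alpha^+$ satisfies $F(z)\ge F(\alpha^+)+\frac12\|z-\alpha^+\|_H^2$, which is (12). For the second claim, apply the first to each single coordinate and add the $n$ inequalities (13). ∎

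**Lemma 2.** *Repeating an $(a,R)$-regular update an independent geometric number $\tau$ of times, with mean $1/q$, is $\big(1-q+qa,\ (1-q)H_Q+qR\big)$-regular.*

*Proof.* Let $\alpha^{(t)}$ be the iterates. Since $\mathbb EF(\alpha^{(t)})\le F(\alpha)$ and $F$ is strongly convex, all expectations below are bounded uniformly in $t$. For either potential $\Psi$ in (12),
$$\sum_{t\ge0}q(1-q)^t\,\mathbb E\Psi(\alpha^{(t)})=q\Psi(\alpha)+(1-q)\mathbb E\Psi(\alpha^{(\tau)}).$$
The same sum with $\alpha^{(t+1)}$ in place of $\alpha^{(t)}$ equals $\mathbb E\Psi(\alpha^{(\tau)})$. Averaging (12) at $\alpha^{(t)}$ with these weights gives
$$q\Psi_{1,H_Q}(\alpha)+(1-q)\mathbb E\Psi_{1,H_Q}(\alpha^{(\tau)})\le q\big[\Psi_{a,R}(\alpha)-\mathbb E\Psi_{a,R}(\alpha^{(\tau)})\big].$$
This rearranges to (12) for the potential $(1-q)\Psi_{1,H_Q}+q\Psi_{a,R}$. ∎

**Lemma 3.** *Let $0<s<1$ and $r>0$. Suppose that the calls to the $K$ children of $Q$ are $(1+s,R_k)$-regular, with $R_k\succeq rH_{Q_k}$. Suppose that $\beta=\omega/K$ satisfies*
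$$s\le\beta\le1,\qquad0\le\frac{\omega-1}{r}\le\frac{1-s}{1+s}.$$
*Then a round at $Q$ with weight $\beta$ is $\big((1+s)/s,\ R'\big)$-regular, where $R'=\beta^{-1}\bigoplus_kR_k$.*

*Proof.* Let the children have updates $\Delta_k$ and gains $G_k$. Put
$$a=1+s,\qquad\Gamma=\sum_kG_k,\qquad U=\tfrac12\sum_k\mathbb E\|\Delta_k\|_{R_k}^2.$$
By (14), $U\le a\Gamma$. The round has update $\Delta=\beta\sum_k\Delta_k$, so $\frac12\mathbb E\|\Delta\|_{R'}^2=\beta U$. Adding (13) over the children gives
$$L(\zeta)\le(a\Gamma-U+\beta U)+\langle R'\,\mathbb E\Delta,\zeta\rangle-\tfrac12\mathbb E\|\Delta\|_{R'}^2.\tag{15}$$

Next we bound the gain $G$ of the round. Concavity and additivity give $L(\Delta)\ge\beta\sum_kL(\Delta_k)$, and (2) gives $\|\Delta\|_H^2\le\beta\omega\sum_k\|\Delta_k\|_H^2$. Hence
$$G=\mathbb E\big[L(\Delta)-\tfrac12\|\Delta\|_H^2\big]\ge\beta\sum_k\Big(G_k-\frac{\omega-1}2\,\mathbb E\|\Delta_k\|_H^2\Big)\ge\beta\Big(\Gamma-\frac{1-s}{1+s}U\Big).$$
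Since $\beta\ge s$ and $a\Gamma\ge U$, it follows that
$$aG\ge\beta(a\Gamma-U)+s\beta U\ge s\,(a\Gamma-U+\beta U).$$
Substituting this into (15) proves the lemma. ∎

**Lemma 4.** *Suppose that an update on all coordinates is $(a,R)$-regular, with $R\preceq\Lambda H$ and $\Lambda\ge1$. Then its iterates satisfy*
$$\varepsilon_{t+1}\le\Big(1-\frac1{a\Lambda}\Big)\varepsilon_t,\qquad\varepsilon_t\le(1+\Lambda)\Big(1-\frac2{\Lambda+2a}\Big)^t\varepsilon_0.$$

*Proof.* Let $f=F(\alpha)-F(\alpha^\star)$ and $v=\frac12\|\alpha-\alpha^\star\|_H^2$, so that $v\le f$. Take $\zeta=(\alpha^\star-\alpha)/\Lambda$ in (13). By concavity, the left side is at least $(f+v)/\Lambda$. The right side is at most $aG+\frac12\|\zeta\|_R^2\le aG+v/\Lambda$. Thus $G\ge f/(a\Lambda)$, which is the first claim.

For the second, take $z=\alpha^\star$. Then
$$af\le\Psi_{a,R}(\alpha)\le af+\Lambda v\le(a+\Lambda/2)(f+v).$$
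By (12), each update multiplies $\mathbb E\Psi_{a,R}$ by at most $1-2/(\Lambda+2a)$. Its initial value is at most $(a+\Lambda)\varepsilon_0$, and $a\ge1$. ∎

### Proof of part (a)

Let $q=s^2=1/T$ and $r=(1-q)\omega_\star/(\omega_\star-q)\le1$. The definition of $r$ and equation (4) give
$$1-q+\frac{qr}{\omega_\star}=r,\qquad\frac{\omega_\star-1}{r}=\frac{1-s}{1+s}.\tag{16}$$
We show by induction from the leaves that every call is $(1+s,R_Q)$-regular for some $R_Q\succeq rH_Q$.

For an exact leaf, take $R_Q=H_Q$. For an SDCA leaf, Lemmas 1 and 2 give $a\le1+K_p/T_p\le1+s$ and
$$R_Q=\Big(1-\frac1{T_p}\Big)H_Q+\frac{K_p}{T_p}\operatorname{diag}H_Q\succeq H_Q.$$

For a node on layer $i<p$, we have $s\le1/K_i\le\omega/K_i\le1$. By (16), Lemma 3 applies. Each round is therefore regular, which proves safety. By Lemma 2, the call is regular with
$$a=1-s^2+s^2\,\frac{1+s}{s}=1+s,\qquad R_Q=(1-q)H_Q+\frac{K_i}{\omega T}\bigoplus_kR_{Q_k}.$$
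By (2) and (16), $R_Q\succeq(1-q+qr/\omega)H_Q\succeq rH_Q$. This completes the induction.

Unrolling the recursion at the root gives
$$R\preceq\sum_i\frac{N_i}{\omega^{\min\{i,p\}}n_i}H_{[i]}\preceq\Lambda H.$$
Lemma 4, with $a=1+s\le3/2$, yields (5). ∎

### Proof of part (b)

Give every leaf the same unit vector and the same nonzero label, and start at $0$. Then $H=\mathbf 1\mathbf 1^\top+\mu I$. Because the counts are shared, the coordinates in $Q$ are equal after each round at $Q$, and so are the partial derivatives of $F$ in these coordinates.

Suppose that each child call multiplies the child's own partial derivatives by $Y$. A round at $Q$ then multiplies those of $Q$ by
$$1-\frac{\omega}{K_i}\cdot\frac{|Q|+\mu}{|Q|/K_i+\mu}\,(1-Y).$$
Fix a realization of the counts and let $\mu\to0$. The multiplier of a call at height $h$ above the leaves converges to $Y_h$, where $Y_0=0$ and $Y_{h+1}$ is the product of a geometric number of independent copies of
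$$V_h=1-\omega+\omega Y_h.$$

We claim that $\mathbb EV_h^2>1$ for some $h$. Suppose not, and put
$$e_h=1-\mathbb EY_h,\qquad\delta_h=1-\mathbb EV_h^2\in[0,1],\qquad\phi(x)=1-\mathbb E(1-x)^\tau=\frac{x}{q+(1-q)x}.$$
Then $e_0=1$ and $e_{h+1}=\phi(\omega e_h)$, that is, $1/e_{h+1}=1-q+q/(\omega e_h)$. Hence $e_h\to(\omega-q)/(\omega(1-q))$.

Similarly, $1-\mathbb EY_{h+1}^2=\phi(\delta_h)$. Expanding $\mathbb EV_{h+1}^2$ gives
$$\delta_{h+1}=\omega^2\phi(\delta_h)-2\omega(\omega-1)e_{h+1}.$$
For $\delta\ge0$ and $u=q+(1-q)\delta$,
$$\omega^2\phi(\delta)-\delta=\frac{\omega^2+q-u-q\omega^2/u}{1-q}\le\frac{(\omega-s)^2}{1-q}.$$
Therefore
$$\limsup_h(\delta_{h+1}-\delta_h)\le\frac{(\omega-s)^2-2(\omega-1)(\omega-q)}{1-q}=\frac{(1-s)^2\omega-(\omega-1)(\omega-s^2)}{1-q}.$$
By (4), this is negative for $\omega>\omega_\star$. So $\delta_h\to-\infty$, a contradiction.

Once $\mathbb EV_h^2>1$, we have $\mathbb EY_{h+1}^2>1$, possibly infinite, and
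$$\|V_{h+1}\|_{L^2}\ge\omega\|Y_{h+1}\|_{L^2}-(\omega-1)>1.$$
Thus $\mathbb EY_p^2>1$ for all large $p$. By Fatou's lemma, the root multiplier $Y$ has $\mathbb EY^2>1$ for some $\mu>0$. Successive root calls are independent, so $\varepsilon_t=(\mathbb EY^2)^t\varepsilon_0\to\infty$. ∎

## Appendix C: Proof of Theorem 3

### Proof of part (a)

We use the notation of Appendix A. The method is now deterministic. Suppose that $0\prec B_{Q_k}\preceq H_{Q_k}^{-1}$, as holds at the leaves. By the strict form of (2), the spectrum of $Z_Q$ lies in $(0,\omega)\subset(0,2)$, so rounds at $Q$ do not increase $F$. Since $T_i$ is even, $\phi_i$ maps $(0,2)$ into $(0,1]$. Hence $0\prec B_Q\preceq H_Q^{-1}$. By induction, the method is safe and convergent.

Let $0<x\le\omega<2$ and $y=x(2-x)$. Bernoulli's inequality gives
$$\frac1{\phi_i(x)}=\frac1{1-(1-y)^{T_i/2}}\le1-\frac2{T_i}+\frac1{T_ix}+\frac1{T_i(2-x)}\le\frac1{T_ix}+\frac1{2-\omega}.$$
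By (7),
$$B_Q^{-1}\preceq\frac{K_i}{\omega T_i}\bigoplus_kB_{Q_k}^{-1}+\frac{H_Q}{2-\omega}.$$
Unrolling gives $B^{-1}\preceq\Lambda H/(2-\omega)$ at the root. The spectrum of $BH$ therefore lies in $[(2-\omega)/\Lambda,1]$, which proves the rate. ∎

### Proof of part (b)

We construct a gradient flow that overshoots at a particular time. We then make the children of a given node follow this flow and stop at that time.

**The flow.** On $\mathbb R^3$, let
$$W=\operatorname{diag}(3,6,1),\qquad\psi(u)=\tfrac12\big(u_1-u_2+u_3-\tfrac18\big)_+^2,\qquad\Phi(u)=\tfrac12\|u\|_W^2+\psi(u).$$
Let $\dot u=-\nabla\Phi(u)$ start at $u^0=(1,1,0)$, where $\psi(u^0)=0$. The flow tends to the minimizer $0$. Hence $f(t)=(u_1-u_2+u_3-\frac18)_+$ vanishes for large $t$. It does not vanish identically, since otherwise $u=(e^{-3t},e^{-6t},0)$ and $u_1-u_2$ would reach $1/4$.

Since $\dot u_3=-u_3-f$, for large $t$ we have $u_3=-ce^{-t}$ with $c>0$, while $u_1,u_2=O(e^{-3t})$. Thus
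$$\langle Wu(t),u(t)-u^0\rangle=c^2e^{-2t}+O(e^{-3t}).$$
Fix a time $t_1$ at which this is positive. Then $v=u(t_1)-u^0$ satisfies $\langle Wu^0,v\rangle+\|v\|_W^2>0$. By continuity, there is $\bar\omega\in(1,2)$ such that
$$\langle Wu^0,v\rangle+\frac{\bar\omega}2\|v\|_W^2>0\tag{17}$$
for all $v$ in some neighborhood $\mathcal U$ of $u(t_1)-u^0$.

**The instance.** Let $1\le i\le p-1$, and let $Q$ be on layer $i-1$. Let $M$ be the number of leaves under one child of $Q$. Give each leaf $l$ under $Q$ a block $u^{[l]}\in\mathbb R^3$, and let $\bar u^{[l]}$ be the mean of the blocks in its sibling group. With sums over the leaves under $Q$, define
$$F_0=\tfrac12\sum_l\|u^{[l]}-\bar u^{[l]}\|^2+\epsilon J,$$
$$J=\frac1{2M}\Big\|\sum_l(u^{[l]}-u^0)\Big\|_W^2+\sum_l\big(\langle Wu^0,u^{[l]}\rangle+\psi(u^{[l]})\big).$$
An orthogonal change of basis in each block makes $\psi$ depend on one coordinate only, and it does not affect exact leaves. So $F_0+\frac\mu2\|\alpha\|^2$ has the form (1). All remaining coordinates start at $0$ and stay there.

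The subproblem for each block $u^{[l]}$ is strongly convex already at $\mu=0$, so the finitely many iterates in a round are continuous in $\mu$. It therefore suffices to show that a round at $Q$, started with all blocks at $u^0$, strictly increases $F_0$ when $\omega_{i-1}\ge\bar\omega$.

**Lower layers take approximate gradient steps.** Let $P$ be a proper descendant of $Q$. By symmetry, the leaves of $P$ share a common value $u$ between the rounds of a call to $P$. Let $\Phi_P(u)$ be $J$ divided by the number of these leaves, with all other blocks frozen. It is convex, and its gradient is $9$-Lipschitz. At the start of a round, $P$ and its children have the same gradient. For a child of $Q$, $\Phi_P$ equals $\Phi$ up to a constant.

Set
$$\eta_p=\frac{\epsilon}{1-1/K_{p-1}},\qquad\eta_j=\frac{\omega_jT_j}{K_j}\eta_{j+1}\ge\bar T\eta_{j+1},$$
and choose $\epsilon$ so that $\eta_i=t_1$. Take $\bar T\ge\max\{4,72t_1\}$, so that $72\eta_j\le1$ for $j>i$. We claim that a call on layer $j>i$, started at $u$, has a displacement $v$ with
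$$\|v+\eta_j\nabla\Phi_P(u)\|\le72\eta_j^2\|\nabla\Phi_P(u)\|.\tag{18}$$

A leaf takes the proximal step $v=-\eta_p\nabla\Phi_P(u+v)$. Convexity gives $\|v\|\le\eta_p\|\nabla\Phi_P(u)\|$, and (18) follows from the Lipschitz bound.

Assume (18) on layer $j+1$, and let $\pi_t$ be the gradient after $t$ rounds on layer $j$. The next round changes $u$ by
$$-\frac{\eta_j}{T_j}(\pi_t+\nu_t),\qquad\|\nu_t\|\le72\eta_{j+1}\|\pi_t\|\le\|\pi_t\|.\tag{19}$$
Hence $\|\pi_{t+1}-\pi_t\|\le18(\eta_j/T_j)\|\pi_t\|$. For $j>i$ and $t\le T_j$, this gives $\|\pi_t\|\le2\|\pi_0\|$ and $\|\pi_t-\pi_0\|\le36\eta_j\|\pi_0\|$. Summing (19),
$$\|v+\eta_j\pi_0\|\le\eta_j(36\eta_j+144\eta_{j+1})\|\pi_0\|\le72\eta_j^2\|\pi_0\|.$$
This proves (18).

**The unsafe round.** For $j=i$, (19) is Euler's method for the flow on $[0,t_1]$, with step at most $t_1/\bar T$ and relative error at most $72t_1/\bar T$. By the discrete Gronwall inequality, its endpoint is within $C/\bar T$ of $u(t_1)$, where $C$ depends only on the flow. For a sufficiently large absolute constant $\bar T$, every child of $Q$ therefore returns the same displacement $v\in\mathcal U$.

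The round at $Q$ moves all $K_{i-1}M$ blocks by $(\omega_{i-1}/K_{i-1})v$. Since $\psi\ge0=\psi(u^0)$, it increases $F_0$ by at least
$$\epsilon M\omega_{i-1}\Big(\langle Wu^0,v\rangle+\frac{\omega_{i-1}}2\|v\|_W^2\Big).$$
By (17), this is positive if $\omega_{i-1}\ge\bar\omega$. Safety thus forces $\omega_0,\dots,\omega_{p-2}<\bar\omega$. Appendix A gives $\omega_{p-1}=\xi_{p-1}\le2$, and so $\Omega\le2\bar\omega^{\,p-1}$. ∎

## References

[1] M. Cho, L. Lai and W. Xu, "Distributed dual coordinate ascent in general tree networks and communication network effect on synchronous machine learning," arXiv:1703.04785.

[2] S. Shalev-Shwartz and T. Zhang, "Stochastic dual coordinate ascent methods for regularized loss minimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[3] M. Jaggi et al., "Communication-efficient distributed dual coordinate ascent," *NeurIPS*, 2014.

[4] C. Ma et al., "Adding vs. averaging in distributed primal-dual optimization," *ICML*, 2015.

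[5] C. Dünner et al., "Snap ML: A hierarchical framework for machine learning," *NeurIPS*, 2018.

[6] M. Cho, L. Lai and W. Xu, "Distributed dual coordinate ascent with imbalanced data on a general tree network," *IEEE MLSP*, 2023.

[7] D. Pushkin and L. Barba, "Multilayer Lookahead: A nested version of Lookahead," arXiv:2110.14254.

[8] A. Khaled et al., "Understanding outer optimizers in Local SGD: Learning rates, momentum, and acceleration," arXiv:2509.10439.

[9] A. Agarwala, "High dimensional theory of two-phase optimizers," arXiv:2603.26954.

[10] O. Axelsson and P. S. Vassilevski, "Algebraic multilevel preconditioning methods. I," *Numer. Math.*, vol. 56, 1989.

[11] D. Braess, "Towards algebraic multigrid for elliptic problems of second order," *Computing*, vol. 55, 1995.

[12] C. Ma, M. Jaggi, F. E. Curtis, N. Srebro and M. Takáč, "An accelerated communication-efficient primal-dual optimization framework for structured machine learning," arXiv:1711.05305.

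[13] L. Lei and M. I. Jordan, "Less than a single pass: Stochastically controlled stochastic gradient," *AISTATS*, 2017.

[14] K. Mishchenko, G. Malinovsky, S. Stich and P. Richtárik, "ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally!," *ICML*, 2022.

[15] Y. Nesterov, "Efficiency of coordinate descent methods on huge-scale optimization problems," *SIAM J. Optim.*, vol. 22, 2012.

[16] Z. Lu and L. Xiao, "On the complexity analysis of randomized block-coordinate descent methods," *Math. Program.*, vol. 152, 2015.
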